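# The Breakdown Level of the Anisotropic L1/TV Model under Salt-and-Pepper Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much salt-and-pepper noise the anisotropic L1/TV model can remove from a $q\times q$ image. For images with total variation $O(q)$, we show that the mean absolute error tends to zero as soon as the noise level $p$ satisfies $q(1-p)\to\infty$. The regularization parameter depends on $q$ alone: it is the reciprocal of the median dual norm of pure noise. If the images stay away from mid-gray on average, the condition is also necessary, both for this model and for every order-preserving filter that treats black and white alike. In particular, smoothing the anisotropic model by Moreau envelopes cannot improve it. The usual dual-norm argument loses a factor $(\log q)^{3/4}$. For the image of a square, we show that this loss does occur when the parameter is off by a fixed factor. The proofs rest on a two-sided estimate, at every scale, for the cost of an edge that is allowed to follow the noise.

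## 1 Introduction

The L1/TV model is a standard tool for removing impulsive noise [4, 13]. Li, Micchelli, Shen and Xu [9] distinguish algorithms that solve this model from algorithms that first replace its two terms by their Moreau envelopes, and they argue that the former suit cartoon-like images better. Their evidence is the restoration of a square corrupted by 40% salt-and-pepper noise. That experiment suggests a question. How far can the noise level $p$ be raised before the square is lost, and does the exact model or the smoothed model last longer?

The related mathematical work falls into two groups. The first gives error bounds for total-variation estimators. Hütter and Rigollet [7] and Zhang [17] treat the quadratic fidelity term, and Madrid Padilla and Chatterjee [10] treat quantile losses. On a $q\times q$ grid these bounds carry logarithmic factors in $q$. The usual argument takes the weight of the total variation larger than the dual norm of the noise and then compares the solution with the clean image. To our knowledge, the limit $p\to1$ has not been settled.

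The second group explains the size of that dual norm. By work of Leighton and Shor [8] and of Ding and Wirth [5], it has order $(\log q)^{3/4}$. This is the fact behind the correlation length of the planar random field Ising model, whose ground states solve the level set problems of the L1/TV model. With this sharp input, the usual argument gives recovery when $q(1-p)\gg(\log q)^{3/4}$. One might therefore expect the non-smooth model to pay a logarithmic price at high noise levels.

We show that, for the anisotropic total variation, it does not. At a critical value of the parameter, the condition $q(1-p)\to\infty$ suffices for all images of total variation $O(q)$. For the square, neither the exact nor the smoothed anisotropic model succeeds under a weaker condition. The reason for the gain is that an edge of the solution need not be straight. By following the noise below a scale $\ell$, it lowers its cost per unit length from order $(\log q)^{3/4}$ to at most order $(\log(2+q/\ell))^{3/4}$. At the scale of the image, the length term and the noise term cancel up to a bounded remainder.

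A scale-dependent surface tension is an old heuristic in physics; see [12]. A rigorous surface tension is used in [1] to prove decay of correlations. Otto, Palmieri and Wagner [14] analyze a geometrically linearized interface scale by scale, using concentration and the binning of endpoints. We use these two devices as well, together with a reflection and gluing construction of the kind familiar from percolation. The new ingredient is the estimate at the critical parameter, for the lattice model itself.

The paper has six sections. Section 2 defines the critical parameter and states the results. Section 3 estimates the cost of an edge, and Section 4 derives the error bound. Section 5 treats other filters and other parameters. Section 6 concludes.

## 2 A Critical Parameter and the Main Results

We first fix notation and describe the noise, and then state three theorems.

Pixels are the unit squares of the lattice $\mathbb Z^2$. An image is a function on $\Omega:=[0,q]^2$, $q\ge2$, that is constant on pixels. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ inner product and the $L^2$ and $L^1$ norms. The integral of $y$ over $S$ is $y(S)$, and the mean of $u$ is $\bar u$. Distances and diameters in the plane refer to the maximum norm. A *dyadic* number is an element of $\{1,2,4,\dots\}$. The letters $C$ and $c$ denote positive absolute constants.

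The anisotropic total variation $\mathrm{TV}(u)=\|Bu\|_1$ is the sum of $|u_i-u_j|$ over pairs of adjacent pixels of $\Omega$, where $B$ is the first-order difference matrix. We write $\mathrm{TV}_0(u)$ for the total variation of the extension of $u$ by zero, and we put $\mathrm{Per}(S):=\mathrm{TV}(1_S)$ and $\mathrm{Per}_0(S):=\mathrm{TV}_0(1_S)$. A subscript $R$ means that $\Omega$ is replaced by a rectangle $R$.

Let $f$ be a clean image with values in $[0,1]$, and let $\varepsilon:=1-p\in(0,1]$. The noisy image $x$ has independent entries. The entry $x_i$ equals $f_i$ with probability $\varepsilon$, and equals $0$ or $1$ with probability $p/2$ each. The L1/TV model is

$$\min_u\ \{\lambda\|u-x\|_1+\mathrm{TV}(u)\}.\tag{1}$$

Its solution need not be unique, so we measure the error by

$$\mathcal R(\lambda):=q^{-2}\,\mathbb E\max\{\|u-f\|_1: u\text{ solves }(1)\}.$$

Upper bounds on $\mathcal R$ thus apply to the limit of the convergent proximity algorithm of [9, Theorem 4.1].

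Let $\xi$ assign independent uniform signs $\pm1$ to all pixels of the plane. For a square array $y$, define

$$\|y\|_*:=\max\{\langle y,u\rangle:\ \mathrm{TV}(u)\le1,\ \bar u=0\},$$

a discrete form of Meyer's $G$-norm [11]. Let $t_q$ be a median of $\|\xi|_\Omega\|_*$, and set $t_1:=0$. The *critical parameter* is $1/t_q$. Choosing a parameter as a quantile of a dual norm is the principle of the quantile universal threshold [6].

**Theorem 2.1.** *We have $c(\log q)^{3/4}\le t_q\le C(\log q)^{3/4}$. For every clean image $f$ and every $\varepsilon\in(0,1]$,*

$$\mathcal R(1/t_q)\le C\Big(1+\frac{\mathrm{TV}(f)}{q}\Big)\frac{(\log(2+\varepsilon q))^{3/4}}{\varepsilon q}.$$

The second theorem covers the anisotropic version of the smoothed model considered in [9], namely

$$\min_u\ \{\lambda\,\mathrm{env}_{\alpha\|\cdot\|_1}(u-x)+\mathrm{env}_{\beta\|\cdot\|_1}(Bu)\},\tag{2}$$

where $\mathrm{env}_\varphi(v):=\min_y\{\frac12\|y-v\|^2+\varphi(y)\}$.

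**Theorem 2.2.** *If $F$ is an order-preserving map on images and $F(1-x)=1-F(x)$, then*

$$\mathbb E\|F(x)-f\|_1\ge\tfrac14(1-\varepsilon^2)^{q^2}\,\|f-\tfrac12\|_1 .$$

*For all fixed $\lambda,\alpha,\beta>0$, each of the models (1) and (2) has a solution map with these two properties.*

Consider a sequence of images with $q\to\infty$, $\mathrm{TV}(f)=O(q)$ and $\liminf q^{-2}\|f-\frac12\|_1>0$. The two theorems give

$$\inf_{\lambda>0}\mathcal R(\lambda)\to0\quad\text{if and only if}\quad q(1-p)\to\infty .$$

This applies to the *square image*, which equals $f_1$ on the central square of side $q/2$ and $f_0$ elsewhere. Here $4\mid q$, and $0\le f_0<f_1\le1$ are fixed. The third theorem shows that the critical parameter is forced.

**Theorem 2.3.** *There is an absolute constant $K$ with the following properties.*

*(a) If $0<t\le t_q-K(\log(2+\varepsilon q))^{3/4}$, then $\mathcal R(1/t)\ge c$ for every clean image.*

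*(b) If $t\ge t_q+K(1+\varepsilon q)$, then $\mathcal R(1/t)\ge(f_1-f_0)/8$ for the square image.*

Hence, when $q(1-p)=o((\log q)^{3/4})$, the square can be recovered only if $\lambda t_q\to1$.

## 3 Analysis of the Cost of an Edge

The aim of this section is Theorem 3.6. Throughout, $t>0$ plays the role of $1/\lambda$, and

$$h(\ell):=\log(2+q/\ell),\qquad g(\ell):=h(\ell)^{3/4}.$$

We use three known facts. First, on a rectangle with sides in $[r,4r]$, the discrete Poincaré and trace inequalities give

$$\|u-\bar u\|_1\le Cr\,\mathrm{TV}(u),\qquad \mathrm{TV}_0(u-\bar u)\le C\,\mathrm{TV}(u).\tag{3}$$

Second, let $\Phi_1,\dots,\Phi_n$ be convex or concave $L$-Lipschitz functions of finitely many independent signs. Talagrand's inequality (see [2]) gives

$$\mathbb P(|\Phi_j-\mathbb E\Phi_j|>sL)\le Ce^{-cs^2},\qquad \mathbb E\max_j|\Phi_j-\mathbb E\Phi_j|\le CL\sqrt{\log 2n}.\tag{4}$$

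Third, let $y$ be a standard Gaussian array on $\{-N,\dots,N\}^2$, $N\ge3$. For a set $A$ of sites, let $|\partial A|$ count the lattice edges with exactly one end in $A$. By [5, Theorem 1.6],

$$c(\log N)^{3/4}\le\mathbb E\max\{y(A)/|\partial A|:\ A\text{ connected},\ 0\in A\}\le C(\log N)^{3/4}.\tag{5}$$

The first lemma adapts these facts to our noise.

**Lemma 3.1.** *Let $y$ be an $n\times n$ array of independent variables.*

*(a) If each entry is a sum of at most $k^2$ independent uniform signs, then $\mathbb E\|y\|_*\le Ck(\log(2+n))^{3/4}$.*

*(b) If each entry is a sum of exactly $k^2$ such signs, $n\ge7$ and $k\ge n^2$, then $\max_{A\ne\emptyset}y(A)/|\partial A|\ge k(c(\log n)^{3/4}-C)$ with probability at least $0.9$.*

*(c) The supremum of $|\xi(T)|$ over all triangles $T$ in a fixed square of side $d$ is a convex $d$-Lipschitz function of $\xi$ with mean at most $Cd$.*

*Proof.* (a) The coarea formula and (3) give $\|y\|_*\le C\max_A|y(A)|/|\partial A|$. The maximum is attained on a connected set, and it is 1-Lipschitz because $|A|^{1/2}\le|\partial A|$. For a standard Gaussian array, its mean is at most $C(\log(2+n))^{3/4}$ by (5), Gaussian concentration, and a union bound over the $n^2$ sites. By Jensen's inequality, replacing the signs by Gaussians loses at most a constant factor, and raising all variances to $k^2$ can only increase the mean.

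(b) The $L^1$ form of the Berry–Esseen theorem couples $y/k$ with a standard Gaussian array at expected $\ell^1$ distance at most $Cn^2/k\le C$. Now (5) bounds the mean from below, and (4) applies with $L=k$.

(c) The indicators of these triangles can be covered in $L^2$ by $(C/s)^{12}$ balls of radius $sd$, for $0<s\le1$. Dudley's entropy bound [2] gives the estimate of the mean. The other assertions are immediate. □

We now define the cost of an edge. Let $\gamma$ be a lattice walk of length $|\gamma|$ from $a$ to $b$. Close it with the segment from $b$ to $a$, and let $W_\gamma$ be the winding number function of the resulting curve. This function vanishes outside the convex hull of $\gamma$. The *cost* of $\gamma$ is

$$E(\gamma):=t|\gamma|-\langle\xi,W_\gamma\rangle .$$

The joint law of the costs is invariant under lattice symmetries. For reflections, this uses the symmetry of $\xi$. If $\gamma$ is the concatenation of walks $\gamma_j$, then

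$$W_\gamma=\sum_jW_{\gamma_j}+W,\tag{6}$$

where $W$ is the winding number of the closed polygon through their successive endpoints.

Let $e$ be an oriented edge of the grid $\ell\mathbb Z^2$, with $\ell$ dyadic. Consider the walks that have the same initial and final points as $e$, stay within distance $\ell$ of $e$, and satisfy $\|W_\gamma\|\le\ell$. Let $\gamma_e$ be one of least cost, and put

$$X(e):=E(\gamma_e),\qquad \tau(\ell)=\tau_t(\ell):=\mathbb EX(e)/\ell .$$

The function $X(e)$ is concave and $\ell$-Lipschitz in $\xi$. Using the straight walk, concatenation, and $|\gamma_e|\ge\ell$, respectively, we obtain

$$\tau(\ell)\le t,\qquad \tau(2\ell)\le\tau(\ell),\qquad \tau_{t'}(\ell)\le\tau_t(\ell)-(t-t')\quad(0<t'\le t).\tag{7}$$

For images, define

$$J(u):=t\,\mathrm{TV}(u)-\langle\xi,u\rangle,\qquad H:=\max\{-J(u):\|u\|\le1\},$$

and define $J_0$ in the same way with $\mathrm{TV}_0$. Then $J_0(u)\ge J(u)\ge-H\|u\|$. The next lemma bounds $H$ and turns walks into images.

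**Lemma 3.2.** *(a) If $t\ge t_q$, then $\mathbb EH\le C$.*

*(b) Let $A$ be a union of cells of $\ell\mathbb Z^2$ that lie in $\Omega$ at distance at least $\ell$ from $\partial\Omega$. Let $e_1,\dots,e_\nu$ be its boundary edges in that grid, oriented with $A$ on the left. There is an image $u_A$ such that*

$$J_0(u_A)\le\sum_jX(e_j)-\xi(A),\qquad\|u_A-1_A\|\le\ell\nu,\qquad\|u_A-1_A\|_1\le3\ell^2\nu .$$

*Proof.* (a) If $\|\xi|_\Omega\|_*\le t$, then $-J(u)\le\bar u\,\xi(\Omega)$, so $H\le|\xi(\Omega)|/q$. By Chebyshev's inequality, $\mathbb P(H\le2)\ge1/4$. Since $H$ is convex and 1-Lipschitz, (4) gives the claim.

(b) Take $u_A:=1_A+\sum_jW_{\gamma_{e_j}}$. This is the winding number of the lattice cycle $\sum_j\gamma_{e_j}$, so $\mathrm{TV}_0(u_A)\le\sum_j|\gamma_{e_j}|$. Each $W_{\gamma_{e_j}}$ has norm at most $\ell$ and is supported in a subset of $\Omega$ of area at most $6\ell^2$. □

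At or above the critical weight, edges cannot be too cheap.

**Lemma 3.3.** *If $t\ge t_q$ and $\ell\le q$ is dyadic, then $g(\ell)\le C(1+\tau(\ell)_+)$.*

*Proof.* We may assume that $L:=q/\ell$ is large. Choose a dyadic $k\in(\ell L^{3/4}/2,\ell L^{3/4}]$. The cells of $k\mathbb Z^2$ in $\Omega$ at distance at least $k$ from $\partial\Omega$ form an $n\times n$ array with $L^{1/4}-3\le n\le2L^{1/4}$. In particular $k\ge\max(\ell,n^2)$.

By Lemmas 3.1(b) and 3.2(a), together with (4) and (7), the following hold simultaneously with positive probability:

- some nonempty union $A$ of these cells, with $\nu$ boundary edges, has $\xi(A)\ge k\nu(c(\log n)^{3/4}-C)$;
- every oriented edge $e$ of these cells has $X(e)\le k(\tau(\ell)+C\sqrt{\log n})$;
- $H\le C$.

Since $\|u_A\|\le2k\nu$, Lemma 3.2(b) gives

$$-Ck\nu\le J_0(u_A)\le k\nu\big(\tau(\ell)+C\sqrt{\log n}-c(\log n)^{3/4}+C\big).$$

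The claim follows because $\log n\ge c\,h(\ell)$. □

Take $\ell=1$ and use $\tau(1)\le t$ and $t_q>0$. Together with Lemma 3.1(a), this yields

$$c(\log q)^{3/4}\le t_q\le C(\log q)^{3/4}.\tag{8}$$

The upper bound on $\tau$ takes two steps. We first find cheap walks with free endpoints, and then join them. An *arc of size $d$* is a walk $\gamma$ whose endpoints are at a distance in $[d,2d)$, whose diameter is at most $8d$, and which satisfies $\|W_\gamma\|\le16d$. For dyadic $d$, put

$$\psi(d):=d^{-1}\,\mathbb E\min\{E(\gamma):\gamma\text{ is an arc of size }d\text{ starting in }[0,d)^2\}.$$

**Lemma 3.4.** *If $t=t_q$ and $r\le q$ is dyadic, then there is a dyadic $d\le4r$ with $\psi(d)\le C(g(r)+h(d)^{1/2})$.*

*Proof.* Suppose that $\psi(d)>\Gamma(g(r)+h(d)^{1/2})$ for all such $d$. We derive a contradiction when $\Gamma$ is a large absolute constant.

Divide $[0,q]$ into $n:=\lfloor q/r\rfloor$ intervals with integer lengths in $[r,2r]$. Their products are $n^2$ cells $Q$. Merge consecutive intervals in pairs, starting from either the first or the second interval, and leave unpaired intervals alone. Doing so in both coordinates gives four partitions $\Pi$ of $\Omega$ into rectangles with sides in $[r,4r]$. Any two adjacent cells lie in a common rectangle of some partition.

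With probability greater than $1/2$, all of the following hold:

(i) $|\xi(T)|\le CDh(D)^{1/2}$ for all $D\ge1$ and all triangles $T\subset\Omega$ of diameter at most $D$;

(ii) $E(\gamma)\ge d(\psi(d)-Ch(d)^{1/2})$ for all dyadic $d\le q$ and all arcs of size $d$ in $\Omega$;

(iii) the array $(\xi(Q))_Q$ has dual norm at most $Crg(r)$.

Item (iii) follows from Lemma 3.1(a). For (i) and (ii), apply (4) and Lemma 3.1(c) at each of the $O((2+q/d)^2)$ positions of each dyadic scale $d\le2q$. For a large constant in (i) and (ii), each failure probability is at most $C$ times a large negative power of $2+q/d$, so their sum is small. We work on this event from now on.

*Step 1: one rectangle.* For a rectangle $R$ of one of the partitions, let $J_R(u):=t\,\mathrm{TV}_R(u)-\langle\xi,u-\bar u_R\rangle_R$. We claim that

$$J_R(u)\ge c\,\Gamma g(r)\,r^{-1}\|u-\bar u_R\|_{1,R}.\tag{9}$$

By the coarea formula, it suffices to take $u=1_S$. Orient the interface of $S$ inside $R$ with $S$ on its left. It splits into edge-disjoint simple cycles and simple paths joining two points of $\partial R$.

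Let $\gamma$ be one of these curves, with diameter $D\le4r$. If it is a path, close it along $\partial R$, passing at most two corners, so that the closed curve has diameter at most $4D$. This is possible because the closing line stays in the bounding box of $\gamma$ when the endpoints lie on equal or adjacent sides, while $D\ge r$ when they lie on opposite sides. Let $\omega_\gamma$ be the winding number of the closed curve. It is a signed indicator of a set of area at most $16D^2$. The function $1_S-\sum_\gamma\omega_\gamma$ has no jumps inside $R$, so

$$J_R(1_S)=\sum_\gamma\big(t|\gamma|-\langle\xi,\omega_\gamma\rangle+\bar\omega_\gamma\,\xi(R)\big),\tag{10}$$

where the means are taken over $R$.

The endpoints $a,b$ of $\gamma$ lie on the boundary of its bounding box. For a cycle, choose $a=b$ there. If $|a-b|\ge D/4$, keep $\gamma$ whole. Otherwise cut it at a point of that boundary at distance at least $D/2$ from $a$. Each of the one or two pieces is a simple path whose ends are at least $D/4$ apart and lie on the boundary of the box. Closing both the piece and its chord by the same simple curve outside the box shows that its winding function has modulus at most 2. So each piece is an arc of some dyadic size $d\in(D/8,D]$.

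By (6), $\omega_\gamma$ is the sum of the winding functions of the pieces and of at most three signed indicators of triangles of diameter at most $4D$. Also, (i) gives $|\bar\omega_\gamma\,\xi(R)|\le CDg(r)$. By (i) and (ii), the term of (10) belonging to $\gamma$ is therefore at least

$$D(\Gamma/8-C)\big(g(r)+h(D)^{1/2}\big)\ge\Gamma Dg(r)/16 .$$

Since $\|\omega_\gamma-\bar\omega_\gamma\|_{1,R}\le32D^2\le128rD$, inequality (9) follows.

*Step 2: the whole image.* Let $u\ne0$ have mean zero. Let $v_Q$ be its mean on $Q$, and let $\bar v$ be the unweighted mean of the array $v$. Put

$$V:=r^{-1}\sum_\Pi\sum_{R\in\Pi}\|u-\bar u_R\|_{1,R}.$$

For $Q\subset R$ we have $|v_Q-\bar u_R|\le r^{-2}\|u-\bar u_R\|_{1,R}$. Hence $\mathrm{TV}(v)\le CV/r$, and $V>0$. The area-weighted mean of $v$ is zero, so (3) also gives $|\bar v|\le CV/q$. For each partition, (i) and (iii) now imply

$$\sum_R\xi(R)\bar u_R=\sum_R\sum_{Q\subset R}\xi(Q)(\bar u_R-v_Q)+\sum_Q\xi(Q)(v_Q-\bar v)+\xi(\Omega)\bar v\le Cg(r)V .$$

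Moreover $J(u)\ge\sum_RJ_R(u)-\sum_R\xi(R)\bar u_R$. Summing over the four partitions and using (9), we get

$$4J(u)\ge(c\Gamma-C)g(r)V>0 .$$

Thus $\|\xi|_\Omega\|_*<t_q$ with probability greater than $1/2$, contrary to the definition of a median. □

Joining arcs requires short connectors, which may be expensive. The point of the next lemma is that their cost enters with a small factor $\delta$.

**Lemma 3.5.** *Let $t>0$. Let $d$ and $1/\delta$ be dyadic, with $\delta$ below a small absolute constant, and let $k:=\max(1,\delta d)$. Then*

$$\tau(d/\delta)\le C\Big(\psi(d)_++\log(1/\delta)+\delta\sum_{\ell\le k\ \mathrm{dyadic}}\frac\ell k\,\tau(\ell)_+\Big).$$

*Proof.* Denote the expression in parentheses by $Z$. Let $\gamma$ be the minimizing arc in the definition of $\psi(d)$, running from $a$ to $b$.

*Step 1: moving the endpoints to a grid.* Let $a_\ell$ be $a$ rounded down to $\ell\mathbb Z^2$. For dyadic $\ell<k$, the points $a_{2\ell}$ and $a_\ell$ are joined by at most two edges $e$ of $\ell\mathbb Z^2$. Replacing each $e$ by $\gamma_e$ gives a walk from $a_k$ to $a$. In the same way we get a walk from $b$ to $b_k$. Attach both to $\gamma$ and call the result $\gamma'$.

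The polygon in (6) splits into the quadrilateral $a_k,a,b,b_k$ and one triangle for each edge $e$. That triangle has base $e$, apex $a$ or $b$, and diameter at most $2\ell$. Hence

$$\gamma'\subset[-11d,11d]^2,\qquad\|W_{\gamma'}\|\le Cd,\qquad d/2\le|b_k-a_k|\le3d .\tag{11}$$

Bound each connector cost and each triangle integral by its maximum over the $O((d/\ell)^2)$ possible positions. By (4) and Lemma 3.1(c),

$$\mathbb E\,E(\gamma')\le d\psi(d)+Cd+C\sum_{\ell<k}\ell\big(\tau(\ell)_++\sqrt{\log(2d/\ell)}\big)\le CdZ .$$

In the last step we used that the sum is empty unless $k=\delta d$.

There are at most $C\delta^{-4}$ pairs of endpoints in $k\mathbb Z^2$ compatible with (11). For each pair, the least cost of a walk satisfying (11) is concave and $Cd$-Lipschitz in $\xi$. By (4), there is a *deterministic* pair for which this least cost has mean at most $CdZ$. After a lattice symmetry, its displacement $(z_1,z_2)$ satisfies $d/2\le z_1\le3d$, $|z_2|\le z_1$ and $k\mid z_1$.

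*Step 2: reflection and concatenation.* Starting at the origin, alternate the displacements $(z_1,z_2)$ and $(z_1,-z_2)$, using each of them $\lfloor d/(2\delta z_1)\rfloor\le1/\delta$ times. For each step, take the cheapest walk in the corresponding translated or reflected class. The distance that remains to $(d/\delta,0)$ is a multiple of $k$ and is less than $6d$. Cover it by walks $\gamma_e$ along horizontal edges of length $k$.

The polygon in (6) is now a deterministic row of triangles, so its contribution has mean zero. The expected cost of the whole walk is at most

$$CdZ/\delta+6d\,\tau(k)_+\le CZd/\delta .$$

The winding functions of the steps and of the triangles have norms at most $Cd$, and their supports have bounded overlap. Those of the final pieces have total norm at most $6d$. The whole walk therefore has winding norm at most $Cd\delta^{-1/2}$, and it stays within $Cd$ of its chord. For small $\delta$, it is admissible in the definition of $\tau(d/\delta)$. □

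We can now determine the cost of an edge at every scale.

**Theorem 3.6.** *If $t=t_q$, then for every dyadic $\ell\le q$,*

$$c\,g(\ell)\le1+\tau(\ell)_+\le C\,g(\ell).$$

*Proof.* The lower bound is Lemma 3.3. For the upper bound, we prove by induction over dyadic $\rho\le q$ that

$$\tau(\rho)\le\Lambda(g(\rho)+M).\tag{12}$$

The absolute constants $\Lambda$, $\delta$, $M$ will be chosen in this order. Put $L:=\log(1/\delta)\ge1$. We repeatedly use $g(\ell)\le g(\ell')+1+\log(\ell'/\ell)$ for $\ell\le\ell'$.

If $\rho\le4/\delta$, then (7) and (8) give $\tau(\rho)\le C_0g(1)\le C_0(g(\rho)+4L)$. So (12) holds when $\Lambda\ge C_0$ and $M\ge4L$.

Let $\rho>4/\delta$. Lemma 3.4 with $r:=\delta\rho/4$ provides a scale $d\le\delta\rho$. Put $y:=\tau(d/\delta)_+$, so that $\tau(\rho)\le y$ by (7). All scales in the sum of Lemma 3.5 are smaller than $\rho$, so the induction hypothesis applies to them. Lemmas 3.4 and 3.5 give the first inequality below, and Lemma 3.3 gives the second:

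$$y\le C_1\big(g(\rho)+g(d)^{2/3}+L+\delta\Lambda(g(d)+L+M)\big),\qquad g(d)\le C_2(y+L).$$

Here $C_1,C_2\ge1$ do not depend on $\Lambda$, $\delta$ or $M$.

Set $\Lambda:=\max(C_0,2C_1)$. Take $\delta$ admissible in Lemma 3.5 and so small that $\delta\Lambda C_1C_2\le1/4$. By Young's inequality, $C_1g(d)^{2/3}\le g(d)/(4C_2)+C$. Hence

$$y\le C_1g(\rho)+\tfrac12y+CL+\tfrac14\Lambda M .$$

It follows that $y\le\Lambda g(\rho)+CL+\frac12\Lambda M$. This proves (12) when $M$ is a large multiple of $L$. Since $g\ge(\log2)^{3/4}$, the theorem follows. □

## 4 Denoising at the Critical Parameter

We now apply Theorem 3.6 to the level sets of the L1/TV model.

Fix $s\in(0,1)$ and let $S^\circ:=\{f>s\}$. Put $\sigma:=2\cdot1_{S^\circ}-1$ and $\eta:=2\cdot1_{\{x>s\}}-1$. The $\eta_i$ are independent signs with means $\varepsilon\sigma_i$. Let $t=1/\lambda$. By the level set decomposition [4, 16], every solution $u$ of (1) takes values in $[0,1]$, and for almost every $s$ the set $\{u>s\}$ minimizes

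$$G(S):=t\,\mathrm{Per}(S)-\eta(S).$$

In Section 5 we shall also need $G_0(S):=t\,\mathrm{Per}_0(S)-\eta(S)$, so we treat both functionals.

**Proposition 4.1.** *Let $t\ge t_q$, let $\ell\le q$ be dyadic, and put $P:=\mathrm{Per}(S^\circ)+q$. Then*

$$\mathbb E\max_S|S\triangle S^\circ|\le CP\Big(\frac{1+\tau(\ell)_+}{\varepsilon}+\ell+\sqrt{\log q}\Big),$$

*where the maximum runs either over the minimizers of $G$ or over those of $G_0$.*

*Proof.* We may assume that $q$ is large. Choose a minimizer $S$ attaining the maximum, by a rule that depends on $\eta$ alone, and let $D:=S\triangle S^\circ$.

We realize $\eta$ as follows. Let $\kappa_i$ be independent Bernoulli variables of mean $\varepsilon$, independent of $\xi$. Put $\eta_i:=\sigma_i$ if $\kappa_i=1$, and $\eta_i:=\xi_i$ otherwise. Then $\eta=\xi+\sigma\zeta$ with $\zeta_i:=2\kappa_i1_{\{\xi_i=-\sigma_i\}}$. For every image $w$ with values in $[0,1]$,

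$$t\,\mathrm{TV}(w)-\langle\eta,w\rangle=J(w)+\langle\zeta,|w-1_{S^\circ}|\rangle-\zeta(S^\circ),$$

and the same identity holds with $\mathrm{TV}_0$ and $J_0$. By the coarea formula, $1_S$ minimizes the corresponding left side over such $w$. Since $J_0\ge J\ge-H\|\cdot\|$, in both cases

$$\zeta(D)\le J_0(w)+Hq+\langle\zeta,|w-1_{S^\circ}|\rangle .\tag{13}$$

*Step 1: a competitor that follows the noise.* Consider the cells of $\ell\mathbb Z^2$ in $\Omega$ at distance at least $\ell$ from $\partial\Omega$. Let $A$ be the union of those in which $S^\circ$ covers more than half the area, and let $\nu$ be the number of its boundary edges. Apply (3) to single cells and to pairs of adjacent cells. The discarded border has area at most $8\ell q$ and creates at most $4q/\ell$ boundary edges. We obtain

$$|A\triangle S^\circ|\le C\ell P,\qquad \ell\nu\le CP .$$

Let $w$ be the truncation of $u_A$ to $[0,1]$. Both $w$ and $u_A-w$ are nondecreasing functions of $u_A$ that vanish at zero, so their total variations add. Also $|u_A-w|\le|u_A-1_A|$. Therefore

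$$J_0(w)=J_0(u_A)-J_0(u_A-w)\le J_0(u_A)+H\ell\nu .$$

The set $A$ is deterministic, so Lemma 3.2 gives $\mathbb EJ_0(w)\le CP(1+\tau(\ell)_+)$ and $\|w-1_{S^\circ}\|_1\le C\ell P$. As $w$ is independent of $\kappa$, inequality (13) yields

$$\mathbb E\,\zeta(D)\le CP(1+\tau(\ell)_++\varepsilon\ell).\tag{14}$$

*Step 2: from $\zeta(D)$ to $|D|$.* Let $D^+:=\{i\in D:\eta_i=\sigma_i\}$. We have

$$\mathbb E(\zeta_i\mid\eta)=\frac{2\varepsilon}{1+\varepsilon}1_{\{\eta_i=\sigma_i\}} .$$

Since $D$ is a function of $\eta$, it follows that $\varepsilon\,\mathbb E|D^+|\le\mathbb E\,\zeta(D)$. Furthermore,

$$|D|=2|D^+|-(\sigma\eta)(D)\le2|D^+|+|(\sigma\xi)(D)| .$$

Partition $\Omega$ into blocks with sides in $[k,2k]$, where $k$ is a large multiple of $\sqrt{\log q}$. By Hoeffding's inequality, with probability at least $1-q^{-2}$ the mean of $\sigma\xi$ on every block has modulus at most $1/4$. On this event, replacing $1_D$ by its block means and using (3) gives

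$$|(\sigma\xi)(D)|\le\tfrac14|D|+Ck\,\mathrm{Per}(D).$$

Comparing the objective values of $S$ and $S^\circ$ gives $\mathrm{Per}(D)\le|D|/t+CP$. By (8), $Ck/t\le1/4$ for large $q$. Hence $|D|\le4|D^+|+CkP$ on this event. Taking expectations and using (14) completes the proof. □

*Proof of Theorem 2.1.* The bounds on $t_q$ are (8). The error bound is trivial if $\varepsilon q<1$. Otherwise choose a dyadic $\ell\in(1/(2\varepsilon),1/\varepsilon]$. Theorem 3.6 gives $1+\tau(\ell)_+\le C(\log(2+\varepsilon q))^{3/4}$. Since $\log q\le\log(2+\varepsilon q)+\log(1/\varepsilon)$, Proposition 4.1 bounds the expected error at level $s$ by

$$C\big(\mathrm{Per}(\{f>s\})+q\big)\,\varepsilon^{-1}(\log(2+\varepsilon q))^{3/4}.$$

Integrate over $s\in(0,1)$, use the coarea formula, and divide by $q^2$. □

## 5 Comparison with Other Filters and Parameters

This section contains the two negative results. We begin with order-preserving filters.

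*Proof of Theorem 2.2.* We may assume $\varepsilon<1$. Fix a pixel $i$ with $f_i\le1/2$; the other case is symmetric. Replace every uncorrupted entry of $x$ by $0$. This gives a binary image $x'\le x$ whose entries equal $1$ independently with probability $(1-\varepsilon)/2$.

Let $\mathcal A$ be the set of binary images $y$ with $F(y)_i\ge1/2$. Since $F(1-y)=1-F(y)$, it contains at least half of all binary images. By the Cauchy–Schwarz inequality,

$$\tfrac14\le\mathbb P(x'\in\mathcal A)\sum_y\frac{4^{-q^2}}{\mathbb P(x'=y)}=\mathbb P(x'\in\mathcal A)\,(1-\varepsilon^2)^{-q^2}.$$

If $x'\in\mathcal A$, then $F(x)_i-f_i\ge\frac12-f_i$. Summing over $i$ proves the inequality.

The objectives of (1) and (2) are coercive sums of even convex functions of the differences $u_i-x_i$ and $u_i-u_j$. They are thus jointly submodular in $(u,x)$. By Topkis's theorem [15], each has a smallest and a largest minimizer, and both increase with $x$. Passing from $(u,x)$ to $(1-u,1-x)$ exchanges the two. Their average is the required solution map. □

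We turn to parameters other than the critical one.

*Proof of Theorem 2.3.* (b) Fix $s\in(f_0,f_1)$, so that $|S^\circ|=q^2/4$. Let $H$ refer to the weight $t_q$, and let $\zeta$ be as in Section 4. Every minimizer $S$ of $G$ satisfies

$$0=G(\emptyset)\ge G(S)\ge(t-t_q)\mathrm{Per}(S)-Hq-\zeta(\Omega).$$

Since $\mathbb E\,\zeta(\Omega)=\varepsilon q^2$, the largest perimeter of a minimizer has mean at most $Cq/K$. By (3),

$$|S\triangle S^\circ|\ge q^2/4-\min(|S|,q^2-|S|)\ge q^2/4-Cq\,\mathrm{Per}(S).$$

Take $K$ large and integrate over $s$.

(a) For large $K$, the hypothesis and (8) force $q$ to be large and $\varepsilon\le1/2$. Fix a level $s$ and a square $Q\subset\Omega$. By symmetry, assume that $S^\circ$ covers at most half of $Q$.

Let $S$ minimize $G$, and let $S'$ minimize $G_0$ among subsets of $Q$. Submodularity gives $G(S\cap S')\le G(S')$. Since $G_0-G$ increases with the set, $S\cap S'$ also minimizes $G_0$ in $Q$. Let $\mathcal B$ be the event that every minimizer of $G_0$ in $Q$ covers at least three quarters of $Q$. On $\mathcal B$, every minimizer of $G$ is wrong on at least a quarter of $Q$.

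It suffices to find a side length, at most $q$, for which $\mathbb P(\mathcal B)\ge c$. Indeed, disjoint squares of that size cover at least a quarter of $\Omega$, and we may then integrate over $s$.

Let $k$ be the largest integer in $[1,q]$ with $t_k\le t$. Then $k<q$ and $t<t_{k+1}$. Let $k_0$ be a large absolute constant, fixed before $K$.

If $k\le k_0$, then $t\le C$ by (8). Take $Q$ of side $\lfloor4t\rfloor+1$. With probability at least $c$ we have $\eta=1$ throughout $Q$. In that case $Q$ is the only minimizer of $G_0$ in $Q$, because $\mathrm{Per}_0(A)\ge4|A|^{1/2}$ for all $A$.

If $k>k_0$, take $Q$ of side $k$. Lemma 3.3, applied to images of side $k$, gives a dyadic $\ell\in[ck,k]$ with $\tau_t(\ell)>0$. By (7) and Theorem 3.6,

$$t_q-t\le\tau_{t_q}(\ell)\le C(\log(2+q/k))^{3/4}.$$

For large $K$, this implies $\varepsilon k\le1$. Next, (7) and Theorem 3.6 for side $k+1$ give $\tau_t(\ell)\le C(\log(2+k/\ell))^{3/4}$ for all dyadic $\ell\le k$.

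Let $\mathbb P'$ be the law under which the signs $\eta_i$ in $Q$ are independent with mean $M/k$. Apply Proposition 4.1 to $G_0$ on $Q$, with clean set $Q$ and with $\ell$ of order $k/M$. For a large absolute constant $M$, and then for large $k_0$, the expected uncovered area is at most $k^2/8$. So $\mathbb P'(\mathcal B)\ge1/2$. The Cauchy–Schwarz inequality now gives

$$\tfrac14\le\mathbb P(\mathcal B)\prod_{i\in Q}\Big(1+\frac{(M/k-\varepsilon\sigma_i)^2}{1-\varepsilon^2}\Big)\le\mathbb P(\mathcal B)\,e^{2(M+1)^2},$$

which completes the proof. □

## 6 Conclusions

For images of total variation $O(q)$ that stay away from mid-gray on average, the anisotropic L1/TV model can remove salt-and-pepper noise exactly when $q(1-p)\to\infty$. Moreau smoothing of this model cannot extend that range. For the square, approaching the limit to within $o((\log q)^{3/4})$ requires a parameter asymptotic to $1/t_q$.

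The lower bound concerns order-preserving filters and does not cover methods that first detect the corrupted pixels [3]. We have not computed the constants, and we do not claim that the rate in Theorem 2.1 is optimal. The isotropic model remains open, since our proofs depend on the coarea formula.

## References

[1] M. Aizenman and R. Peled, *A power-law upper bound on the correlations in the 2D random field Ising model*, arXiv:1808.08351.

[2] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[3] R. H. Chan, C.-W. Ho, and M. Nikolova, *Salt-and-pepper noise removal by median-type noise detectors and detail-preserving regularization*, IEEE Transactions on Image Processing, 14 (2005).

[4] T. Chan and S. Esedoglu, *Aspects of total variation regularized $L^1$ function approximation*, SIAM Journal on Applied Mathematics, 65 (2005).

[5] J. Ding and M. Wirth, *Correlation length of the two-dimensional random field Ising model via greedy lattice animal*, arXiv:2011.08768.

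[6] C. Giacobino, S. Sardy, J. Diaz-Rodriguez, and N. Hengartner, *Quantile universal threshold*, Electronic Journal of Statistics, 11 (2017).

[7] J.-C. Hütter and P. Rigollet, *Optimal rates for total variation denoising*, Conference on Learning Theory, 2016.

[8] T. Leighton and P. Shor, *Tight bounds for minimax grid matching with applications to the average case analysis of algorithms*, Combinatorica, 9 (1989).

[9] Q. Li, C. A. Micchelli, L. Shen, and Y. Xu, *A proximity algorithm accelerated by Gauss-Seidel iterations for L1/TV denoising models*, Inverse Problems, 28 (2012).

[10] O. H. Madrid Padilla and S. Chatterjee, *Risk bounds for quantile trend filtering*, Biometrika, 109 (2022).

[11] Y. Meyer, *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations*, American Mathematical Society, 2001.

[12] T. Nattermann, *Theory of the random field Ising model*, arXiv:cond-mat/9705295.

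[13] M. Nikolova, *A variational approach to remove outliers and impulse noise*, Journal of Mathematical Imaging and Vision, 20 (2004).

[14] F. Otto, M. Palmieri, and C. Wagner, *On minimizing curves in a Brownian potential*, arXiv:2503.12471.

[15] D. M. Topkis, *Minimizing a submodular function on a lattice*, Operations Research, 26 (1978).

[16] W. Yin, D. Goldfarb, and S. Osher, *The total variation regularized $L^1$ model for multiscale decomposition*, Multiscale Modeling and Simulation, 6 (2007).

[17] T. Zhang, *Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising*, arXiv:2611.40270.
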